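\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eR}{\mathbb{R}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\hh}{\widehat{h}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Proof of the Convergence Rate\\ of the Majorize-Minimize Subspace Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Majorize-Minimize (MM) subspace algorithm is an efficient solver for many smooth problems of signal and image processing. Its convergence rate, in batch and online form, was established by Chouzenoux and Pesquet. Their proof, however, rests on a separate and lengthy study of the convergence of the iterates. This paper gives a short self-contained proof of their theorem, with the same constants and under fewer assumptions. One inequality for a single iteration is used twice: first to show that the iterates converge, then to obtain the rate.
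\end{abstract}

{\small \emph{Keywords}: majorization-minimization, subspace algorithms, convergence rate, online optimization, strong convexity.}

\section{Introduction}

An iteration of the MM subspace algorithm \cite{CIM} minimizes a quadratic upper bound of the cost function along a few search directions. Convergence is known in batch \cite{CIM,CJPT} and online \cite{CPsto} settings, and variants with noisy gradients or block updates have also been studied \cite{CFsab,CFblock}. Rates were first obtained for half-quadratic methods, where the search is unrestricted \cite{AIG,NN}. Chouzenoux and Pesquet \cite[Proposition 2]{CP} then treated general subspaces and online approximations of the cost. Theirs is the only proof of this theorem that we know of, and most of it serves to show that the iterates converge and to estimate the optimality gap near their limit.

We proceed in the opposite order. If the Hessian is evaluated at a suitable intermediate point, the rate inequality follows from Taylor's formula without any knowledge of the asymptotic behavior of the iterates. A crude form of this inequality forces convergence, after which the intermediate point can be replaced by the current iterate. The tools are classical. Comparing an upper and a lower quadratic model goes back at least to Polyak \cite{Polyak} (see also \cite{KNS}); it is done in the Hessian metric in \cite{CP,KSJ,GKLR}. Perturbed contractions are standard in online optimization, for instance in \cite{KMD}, where the variation of the cost is measured uniformly on a bounded set. Here we measure the \emph{relative} error on the cost. This error vanishes uniformly on the whole space, so that no prior bound on the iterates is needed.

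Section~\ref{se:algo} presents the algorithm, the one-step inequality and the convergence result. The rate theorem is stated and discussed in Section~\ref{se:rate}. The three appendices contain its complete proof.

\section{MM subspace algorithm}\label{se:algo}

\subsection{Optimization problem}

The cost function $F$ and its online approximations $(F_n)_{n\ge1}$ are defined on $\eR^N$ by
\begin{equation}\label{e:F}
F(h)=\tfrac12 h^\top R h-r^\top h+\Psi(h),\qquad
F_n(h)=\tfrac12 h^\top R_n h-r_n^\top h+\Psi(h).
\end{equation}
Here $r,r_n\in\eR^N$, the matrices $R\succ0$ and $R_n\succeq0$ are symmetric, and $\Psi$ is convex and twice continuously differentiable.\footnote{Symmetric matrices are compared in the Loewner order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the identity, $\ran$ for the range and $(\cdot)^\dagger$ for the pseudo-inverse.} Being strongly convex, $F$ has a unique minimizer $\hh$.

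\begin{assumption}\label{a:1}
$r_n\to r$ and $R_n\to R$ as $n\to+\infty$.
\end{assumption}

\subsection{Majorant function}

Given the current iterate $h_n$, set $g_n=\nabla F_n(h_n)$ and $H_n=\nabla^2F_n(h_n)$. A symmetric matrix $B(h_n)\succeq0$ is chosen so that, with $A_n=R_n+B(h_n)$, for every $h\in\eR^N$,
\begin{equation}\label{e:maj}
F_n(h)\le\Theta_n(h,h_n):=F_n(h_n)+g_n^\top(h-h_n)+\tfrac12(h-h_n)^\top A_n(h-h_n).
\end{equation}

\subsection{MM subspace algorithm}

The search directions are the columns of a matrix $D_n\in\eR^{N\times M_n}$. We consider any sequence $(h_n)_{n\ge1}$ such that
\begin{equation}\label{e:algo}
(\forall n\ge1)\qquad h_{n+1}\in\operatorname*{Argmin}_{h\in\ran D_n}\Theta_n(h,h_n).
\end{equation}

\begin{assumption}\label{a:2}
There is a matrix $V\succ0$ such that, for every $n\ge1$,
\[
\{g_n,h_n\}\subset\ran D_n\qquad\text{and}\qquad\nabla^2\Psi(h_n)\preceq B(h_n)\preceq V.
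\]
\end{assumption}

\begin{remark}\label{r:ass}
These are Assumptions 1(ii), 2(i) and 2(ii) of \cite{CP}. Three further hypotheses made there are not needed: that $\Psi$ is bounded below, that $\|r_{n+1}-r_n\|$ and $\|R_{n+1}-R_n\|$ are summable, and that $h\mapsto B(h)h-\nabla\Psi(h)$ is bounded in the online case.
\end{remark}

\subsection{Convergence result}

From now on, fix any $\epsilon>0$ with $\epsilon I\prec R$. Let $\underline\eta$ be the smallest eigenvalue of $R$ and $\overline\eta$ the largest eigenvalue of $R+V$, and put $m=\underline\eta-\epsilon>0$ and $L=\overline\eta+\epsilon$. Choose $n_0$ such that $\|R_n-R\|\le\epsilon$ for $n\ge n_0$. The convexity of $\Psi$ and Assumption~\ref{a:2} give, for all $n\ge n_0$ and $h\in\eR^N$,
\begin{equation}\label{e:mL}
mI\preceq R-\epsilon I\preceq\nabla^2F_n(h),\qquad H_n\preceq A_n\preceq LI.
\end{equation}
In particular, $F_n$ then has a unique minimizer $\hh_n$. The progress made at iteration $n$ is governed by
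\[
\gamma_n=g_n^\top C_n g_n,\qquad\text{where}\quad C_n=D_n(D_n^\top A_nD_n)^\dagger D_n^\top .
\]

\begin{lemma}\label{l:step}
Under Assumptions~\ref{a:1} and~\ref{a:2}, let $n\ge n_0$. Then
\begin{equation}\label{e:var}
\gamma_n=\max_{d\in\ran D_n}\big(2g_n^\top d-d^\top A_nd\big).
\end{equation}
Moreover, there is a point $\xi_n$ of the segment $[h_n,\hh_n]$ such that, with $G_n=\nabla^2F_n(\xi_n)$, for every $\tau\ge0$,
\begin{equation}\label{e:step}
\gamma_n\ge\tau\,g_n^\top G_n^{-1}g_n
\quad\Longrightarrow\quad
F_n(h_{n+1})-\inf F_n\le(1-\tau)\big(F_n(h_n)-\inf F_n\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:step}.
\end{proof}

A first use of \eqref{e:step}, with $\tau=m/L$, yields convergence.

\begin{proposition}\label{p:conv}
Under Assumptions~\ref{a:1} and~\ref{a:2}, $h_n\to\hh$ and $\hh_n\to\hh$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:conv}.
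\end{proof}

\section{Convergence rate analysis}\label{se:rate}

\subsection{Convergence rate results}

For $n\ge n_0$, let $\underline\sigma_n\le\overline\sigma_n$ be the extreme eigenvalues of $H_n$, and $\underline\kappa_n\le\overline\kappa_n$ those of $A_n^{1/2}H_n^{-1}A_n^{1/2}$. A second use of \eqref{e:step} gives the theorem of Chouzenoux and Pesquet.

\begin{proposition}\label{p:rate}
Under Assumptions~\ref{a:1} and~\ref{a:2}, for each $\epsilon>0$ with $\epsilon I\prec R$ one can find $n_\epsilon$ such that, whenever $n\ge n_\epsilon$, we have $H_n\succeq R-\epsilon I$, $\underline\kappa_n\ge1$, and
\begin{equation}\label{e:rate}
F_n(h_{n+1})-\inf F_n\le\theta_n\big(F_n(h_n)-\inf F_n\big),
\end{equation}
with
\begin{equation}\label{e:theta}
\theta_n=1-\frac{\widetilde\theta_n}{1+\epsilon},\qquad
\widetilde\theta_n=\frac{g_n^\top C_ng_n}{g_n^\top H_n^{-1}g_n}.
\end{equation}
In addition, $0<\underline\theta_n\le\theta_n\le\overline\theta_n<1$, where
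\begin{equation}\label{e:bounds}
\underline\theta_n=1-\frac{1}{(1+\epsilon)\underline\kappa_n},\qquad
\overline\theta_n=1-\frac{1}{(1+\epsilon)\overline\kappa_n}
\left(1-\Big(\frac{\overline\sigma_n-\underline\sigma_n}{\overline\sigma_n+\underline\sigma_n}\Big)^2\right).
\end{equation}
If $g_n=0$, the quotient in \eqref{e:theta} is undefined; both sides of \eqref{e:rate} then vanish, and any $\theta_n\in[\underline\theta_n,\overline\theta_n]$ may be used.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

\subsection{Discussion on the subspace and on the proof}

The subspace affects $\theta_n$ only as the feasible set in \eqref{e:var}, so enlarging it can only decrease $\theta_n$. As in \cite{CP}, the bounds \eqref{e:bounds} come from a comparison with the whole space and with the gradient direction. The guaranteed decrease $\gamma_n/2$ is also taken from that paper. The two proofs differ in three places.

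First, convergence is proved in \cite[Appendix A]{CP} in four stages: boundedness of the iterates, convergence of the values $F_n(h_n)$ up to summable errors, square-summability of the gradients, and a study of cluster points using Ostrowski's theorem. The scalar recursion \eqref{e:rec} replaces all four. This is why the hypotheses listed in Remark~\ref{r:ass} can be dropped.

Second, the optimality gap is estimated in \cite[Appendix B]{CP} by expanding both $F_n$ and $\nabla F_n$ with integral remainders. The limit of a product of the resulting averaged Hessians and their inverses is then found by dominated convergence. Here only $F_n$ is expanded, and completing the square eliminates the unknown vector $h_n-\hh_n$.

Third, $\overline\theta_n$ is obtained by inserting one explicit vector in \eqref{e:var}, instead of combining an exact line search with the Kantorovich inequality. This vector is the classical optimal constant gradient step, divided by $\overline\kappa_n$. The scalar inequality which concludes the computation is the one behind Rennie's proof of the Kantorovich inequality \cite{Rennie}.

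\subsection{Batch case}

By \eqref{e:mL}, $m\le\underline\sigma_n\le\overline\sigma_n\le L$ and $\overline\kappa_{\max}:=\sup_{n\ge n_\epsilon}\overline\kappa_n\le L/m$. Hence, for $n\ge n_\epsilon$,
\[
\theta_n\le\vartheta:=1-\frac{1}{(1+\epsilon)\overline\kappa_{\max}}
\left(1-\Big(\frac{\overline\eta-\underline\eta+2\epsilon}{\overline\eta+\underline\eta}\Big)^2\right)<1 .
\]
When $F_n\equiv F$, strong convexity and \eqref{e:rate} therefore give the linear convergence estimate of \cite[Section 3.3]{CP}:
\[
(\forall n\ge n_\epsilon)\qquad
\tfrac12\underline\eta\,\|h_n-\hh\|^2\le F(h_n)-\inf F\le\vartheta^{\,n-n_\epsilon}\big(F(h_{n_\epsilon})-\inf F\big).
\]

\section{Conclusion}

The convergence of the MM subspace algorithm and the rate found in \cite{CP} both follow from the one-step inequality \eqref{e:step}. The online estimates $r_n$ and $R_n$ need only converge. In a stochastic setting, the result thus applies to almost every sample path as soon as these estimates are strongly consistent and Assumption~\ref{a:2} holds almost surely.

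\appendix

\section{Proof of Lemma~\ref{l:step}}\label{ap:step}

For any symmetric $M\succ0$ and any vectors $g,d$, expanding $(d-M^{-1}g)^\top M(d-M^{-1}g)\ge0$ gives
\begin{equation}\label{e:square}
2g^\top d-d^\top Md\le g^\top M^{-1}g .
\end{equation}

Since $A_n\succ0$, the maximum in \eqref{e:var} is attained at some $d=D_nu$. With $S=D_n^\top A_nD_n$, stationarity reads $Su=D_n^\top g_n$. The maximum thus equals $u^\top Su=(Su)^\top S^\dagger(Su)=\gamma_n$.

As $h_n\in\ran D_n$, the feasible points in \eqref{e:algo} are the vectors $h_n-d$ with $d\in\ran D_n$. Hence \eqref{e:maj} and \eqref{e:var} give
\[
F_n(h_{n+1})\le\Theta_n(h_{n+1},h_n)=F_n(h_n)-\tfrac12\gamma_n .
\]
Next, let $e=h_n-\hh_n$. Taylor's formula at $h_n$ with Lagrange remainder, followed by \eqref{e:square}, provides $\xi_n\in[h_n,\hh_n]$ such that
\[
F_n(h_n)-\inf F_n=g_n^\top e-\tfrac12e^\top G_ne\le\tfrac12\,g_n^\top G_n^{-1}g_n .
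\]
If $\gamma_n\ge\tau g_n^\top G_n^{-1}g_n$, these two displays yield $F_n(h_n)-F_n(h_{n+1})\ge\tau\big(F_n(h_n)-\inf F_n\big)$, which proves \eqref{e:step}.\qed

\section{Proof of Proposition~\ref{p:conv}}\label{ap:conv}

Let $n\ge n_0$. Taking $d=g_n/L$ in \eqref{e:var} and using \eqref{e:mL}, we get
$\gamma_n\ge\|g_n\|^2/L\ge(m/L)\,g_n^\top G_n^{-1}g_n$.
With $q=1-m/L\in\,]0,1[$, \eqref{e:step} gives
\begin{equation}\label{e:crude}
F_n(h_{n+1})\le qF_n(h_n)+(1-q)\inf F_n .
\end{equation}
Adding a constant to $\Psi$ changes neither $h_n$ nor $\hh_n$, so we may assume that $F(\hh)=1$. By strong convexity,
\begin{equation}\label{e:growth}
(\forall h\in\eR^N)\qquad F(h)\ge1+\tfrac12\underline\eta\,\|h-\hh\|^2 .
\end{equation}
Thus $(1+\|h\|^2)/F(h)$ is bounded. Since
\[
|F_n(h)-F(h)|\le\big(\|R_n-R\|+\|r_n-r\|\big)(1+\|h\|^2),
\]
it follows that $F_n/F\to1$ uniformly on $\eR^N$.

Fix $\rho>1$ with $\rho^2q<1$. For all large $n$, we have $\rho^{-1}F\le F_n\le\rho F$ on $\eR^N$, and in particular $F_n(\hh_n)=\inf F_n\le\rho$. Therefore $F(\hh_n)\le\rho^2$ and, by \eqref{e:crude},
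\begin{equation}\label{e:rec}
F(h_{n+1})\le\rho^2q\,F(h_n)+\rho^2(1-q).
\end{equation}
Iterating \eqref{e:rec} gives $\limsup F(h_n)\le\rho^2(1-q)/(1-\rho^2q)$. Letting $\rho\downarrow1$, we obtain $\limsup F(h_n)\le1$ and $\limsup F(\hh_n)\le1$. By \eqref{e:growth}, both $h_n$ and $\hh_n$ tend to $\hh$.\qed

\section{Proof of Proposition~\ref{p:rate}}\label{ap:rate}

\subsection{Decay of the cost}

By Proposition~\ref{p:conv}, $h_n$ and $\xi_n\in[h_n,\hh_n]$ tend to $\hh$. So $H_n=R_n+\nabla^2\Psi(h_n)$ and $G_n=R_n+\nabla^2\Psi(\xi_n)$ both tend to $\nabla^2F(\hh)\succ0$, and
\[
(1+\epsilon)H_n^{-1}-G_n^{-1}\to\epsilon\,\big(\nabla^2F(\hh)\big)^{-1}\succ0 .
\]
Choose $n_\epsilon\ge n_0$ such that $G_n^{-1}\preceq(1+\epsilon)H_n^{-1}$ for all $n\ge n_\epsilon$, and fix such an $n$. The inequality $H_n\succeq R-\epsilon I$ is part of \eqref{e:mL}. If $g_n\ne0$, then $\widetilde\theta_n\ge0$ because $C_n\succeq0$, and
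\[
\gamma_n=\widetilde\theta_n\,g_n^\top H_n^{-1}g_n\ge\frac{\widetilde\theta_n}{1+\epsilon}\,g_n^\top G_n^{-1}g_n ,
\]
so that \eqref{e:step} gives \eqref{e:rate}. If $g_n=0$, then $h_n$ minimizes $F_n$, and so does $h_{n+1}$ by \eqref{e:step} with $\tau=0$.

\subsection{Bounds on $\theta_n$}

With $X=A_n^{1/2}H_n^{-1/2}$, the matrices $XX^\top=A_n^{1/2}H_n^{-1}A_n^{1/2}$ and $X^\top X=H_n^{-1/2}A_nH_n^{-1/2}$ have the same eigenvalues. Hence $\underline\kappa_nH_n\preceq A_n\preceq\overline\kappa_nH_n$, and $\underline\kappa_n\ge1$ because $H_n\preceq A_n$. It follows that $\underline\theta_n>0$, while $\overline\theta_n<1$ because $\underline\sigma_n>0$.

Let $g_n\neq0$. Using $A_n\succeq\underline\kappa_nH_n$ in \eqref{e:var}, then \eqref{e:square} with $M=\underline\kappa_nH_n$, we get $\gamma_n\le\underline\kappa_n^{-1}g_n^\top H_n^{-1}g_n$. This is $\theta_n\ge\underline\theta_n$.

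Finally, put $s=\underline\sigma_n+\overline\sigma_n$. Taking $d=2g_n/(\overline\kappa_ns)$ in \eqref{e:var} and using $A_n\preceq\overline\kappa_nH_n$, we get
\[
\gamma_n\ge\frac{4}{\overline\kappa_ns^2}\,g_n^\top(sI-H_n)g_n
\ge\frac{4\underline\sigma_n\overline\sigma_n}{\overline\kappa_ns^2}\,g_n^\top H_n^{-1}g_n .
\]
The last step holds because each eigenvalue $\lambda$ of $H_n$ satisfies
$\lambda(s-\lambda)-\underline\sigma_n\overline\sigma_n=(\lambda-\underline\sigma_n)(\overline\sigma_n-\lambda)\ge0$.
Since $4\underline\sigma_n\overline\sigma_n=s^2-(\overline\sigma_n-\underline\sigma_n)^2$, this is $\theta_n\le\overline\theta_n$.\qed

\end{document}
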